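\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{braket}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\etot}{\varepsilon_{\mathrm{tot}}}

\begin{document}

\title{Quantum Estimation of Waiting Time Tails in $GI/GI/1$ Queues with Bounded Inputs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stable $GI/GI/1$ queue with bounded inter-arrival and service times. Srikant recently showed how to estimate the mean number of long waits in a regeneration cycle by applying Quantum Amplitude Estimation (QAE) to a cycle truncated after $M$ arrivals. We give a short proof of his main theorem, including its qubit and gate bounds. We use the same model, in which the random inputs are generated from a finite seed, and the same accounting for the cost of generating them.

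The proof rests on one identity, which writes the number of long waits as a sum of indicators of an unreflected random walk. The tail of this sum is the truncation error, and it is bounded in one line. The first $M$ terms are computed by three in-place additions per arrival, so the circuit needs no history register and no stopping logic. Apart from the sampler, it simulates the cycle with $O(\log M)$ additional qubits when the word length is fixed.
\end{abstract}

\section{Introduction}

Latency guarantees concern events of very small probability, which makes them expensive to check by simulation. For a single-server queue, regenerative simulation reduces the problem to estimating $E[R]$, where $R$ is the number of long waits in one regeneration cycle. Srikant~\cite{srikant} proposed to estimate this mean with Quantum Amplitude Estimation (QAE)~\cite{bhmt}. His main result for the $GI/GI/1$ queue \cite[Theorem~3]{srikant} assumes bounded inter-arrival and service times. It specifies a horizon $M$ at which the cycle may be cut off, and bounds the qubits and gates needed to reach a prescribed additive error.

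The proof in~\cite{srikant} has two separate parts. The probabilistic part uses the running-minimum formula for the waiting time to bound the tail of the cycle length. It converts this into a bound on the bias, and then splits into two cases according to the decay rate. The circuit part runs the Lindley recursion reversibly, using a history register and a flag that freezes the computation at regeneration. We know of no other proof.

In this paper, we derive both parts from one formula for $R$ (Lemma~\ref{lem:identity}). We keep the model of~\cite{srikant}, recorded in Assumptions~\ref{ass:bounded} and~\ref{ass:seed}, as well as its estimator and its parameters. The simplifications are as follows:
\begin{itemize}
\item \textit{A circuit without history.} The formula is evaluated by three in-place additions per arrival. The history register, the freezing of updates and the register for the normalized output all disappear. This also establishes the stated qubit bound, which is linear in $M$; the register count in~\cite{srikant} gives only $O(M\log M)$.
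\item \textit{A one-line bias bound.} The bias is the tail of a series whose terms are bounded directly by Hoeffding's inequality. We need neither the running-minimum formula, nor an estimate for the cycle length, nor a case distinction.
\end{itemize}

\subsection{The Challenge: Reflection vs.\ Reversibility}

Two operations in the classical simulation destroy information: taking the positive part in the Lindley recursion, and stopping at regeneration. Neither has to be performed. The positive part first acts at the moment the cycle ends, and nothing from that moment on contributes to $R$. We may therefore let the unreflected walk run for all $M$ steps, provided we can tell whether it has already been nonpositive. A one-bit flag for this event cannot be updated reversibly on its own, since setting it erases its previous value. A \emph{count} of the nonpositive positions can.

\subsection{Related Work}

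\textit{Queues and Random Walks.}
It is classical that the waiting times follow a random walk until the first regeneration \cite{lindley,asmussen}. Applying Hoeffding's inequality to this walk, with the exponent $\beta$ used below, is taken from~\cite{srikant}, which is the closest earlier work. There the walk appears only in the error analysis. Here it is also what the circuit computes.

\textit{Reversible Computation.}
We use Bennett's compute--uncompute method~\cite{bennett} and standard reversible arithmetic \cite{vedral,cuccaro}. Replacing a flag by a counter is a known device. Proos and Zalka \cite[Section~5.3.4]{proos} use it for loops of variable length, and it underlies the compression gadget of Low and Wiebe~\cite{low}. Barrier crossings also occur in quantum option pricing, where Stamatopoulos et al.~\cite{stamatopoulos} record them with one qubit per time step.

\textit{Quantum Amplitude Estimation.}
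Like~\cite{srikant}, we use QAE as a black box, in the form given by Brassard et al.~\cite{bhmt} and Montanaro~\cite{montanaro}.

\subsection{Organization of the Paper}

Section~\ref{sec:queue} describes the model and contains the whole proof: the identity and the circuit in Section~\ref{sec:circuit}, the bias in Section~\ref{sec:bias}, and the main theorem in Section~\ref{sec:main}. Section~\ref{sec:conc} concludes.

\section{Waiting Time Tails in $GI/GI/1$ Queues}\label{sec:queue}

Let $\{A_n\}$ and $\{S_n\}$ be independent i.i.d.\ sequences of inter-arrival and service times, and put $X_n:=S_{n-1}-A_n$. The waiting times satisfy
\[
W_0=0,\qquad W_n=(W_{n-1}+X_n)^+,\quad n\ge1.
\]
Fix a threshold $d>0$. The cycle length and the number of long waits in the cycle are
\[
\tau:=\inf\{n\ge1: W_n=0\},\qquad R:=\sum_{n=1}^{\tau}1\{W_n\ge d\}.
\]
For a stable queue, the stationary probability of waiting at least $d$ is $E[R]/E[\tau]$. The quantity to be estimated is the numerator.

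\begin{assumption}\label{ass:bounded}
Almost surely $0\le A_n\le A_{\max}$ and $0\le S_n\le S_{\max}$, and $\Delta:=E[A_1]-E[S_1]>0$.
\end{assumption}

We write
\[
\beta:=\frac{2\Delta^2}{(A_{\max}+S_{\max})^2}\in(0,2].
\]
Circuits consist of one- and two-qubit gates. All $O(\cdot)$ constants are absolute, and logarithms inside $O(\cdot)$ are read as being at least $1$.

\subsection{Truncation and Reversible Implementation}\label{sec:circuit}

For an integer horizon $M\ge1$, let
\[
R_M:=\sum_{n=1}^{\min\{\tau,M\}}1\{W_n\ge d\},\qquad Y:=\frac{R_M}{M}\in[0,1].
\]
Define the unreflected walk and the number of its nonpositive positions by
\[
V_n:=X_1+\dots+X_n,\qquad Z_n:=\sum_{i=1}^n 1\{V_i\le0\}.
\]

\begin{lemma}\label{lem:identity}
For every sequence of increments,
\begin{equation}\label{eq:identity}
R=\sum_{n=1}^{\infty}1\{Z_n=0,\ V_n\ge d\},
\end{equation}
and $R_M$ is the sum of the first $M$ terms.
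\end{lemma}

\begin{proof}
We have $W_0=V_0=0$, and $W_{n-1}=V_{n-1}$ implies $W_n=V_n^+$. So $W_n=V_n$ until the first $n\ge1$ with $V_n\le0$, and that $n$ is $\tau$. Thus $Z_n=0$ exactly when $n<\tau$, and in that case $W_n=V_n$. The index $n=\tau$ contributes nothing to $R$ or $R_M$, because $W_\tau=0<d$.
\end{proof}

In~\cite{srikant}, the increment $X_n$ is produced from a seed $\omega$ by calls $2n-1$ and $2n$ to a pseudorandom generator. The generator is treated as ideal, and rounding of the inputs is ignored. We make these conventions explicit and give names to the costs involved.

\begin{assumption}[Seed model]\label{ass:seed}
Each seed $\omega\in\{0,1\}^m$ determines $w$-bit signed fixed-point numbers $X_1(\omega),\dots,X_M(\omega)$ on a common scale. For uniform $\omega$, they have the joint law of $X_1,\dots,X_M$. Each $X_n(\omega)$ is computed from $\omega$ by a reversible circuit, the sampler, with at most $g$ gates on at most $q$ qubits. The count $q$ includes the seed, the call index, the output and the scratch space.
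\end{assumption}

Let $f(\omega)$ be the value of $Y$ for the increments $X_n(\omega)$. This is the function computed by \cite[Algorithm~1]{srikant}, and $E[f(\omega)]=E[R_M]/M$. By Lemma~\ref{lem:identity}, the following loop ends with $r=Mf(\omega)$, since after round $n$ it holds $v=V_n$ and $z=Z_n$.

\begin{algorithm}[h]
\caption{\textsc{CountLongWaits}$(\omega)$, with registers $v,z,r$ initially zero}
\label{alg:count}
\begin{algorithmic}[1]
\For{$n=1,\dots,M$}
  \State $v\gets v+X_n(\omega)$
  \State $z\gets z+1\{v\le0\}$
  \State $r\gets r+1\{z=0,\ v\ge d\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Counting qubits and gates}

\begin{lemma}\label{lem:circuit}
Under Assumption~\ref{ass:seed}, there is a circuit $U_f$ with $O(M(g+w+\log M))$ gates on $O(q+\log M)$ qubits such that, for every seed $\omega$,
\begin{equation}\label{eq:oracle}
U_f\ket{\omega}\ket{0\cdots0}\ket{0}
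=\ket{\omega}\ket{0\cdots0}\Bigl(\sqrt{1-f(\omega)}\,\ket{0}+\sqrt{f(\omega)}\,\ket{1}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Registers of $O(w+\log M)$ bits hold $v$, $z$ and $r$ without overflow. Each assignment in Algorithm~\ref{alg:count} adds to one register a quantity that does not depend on that register. We can therefore compute the quantity in scratch space, add it in place, and uncompute it, which frees the scratch space for reuse. Addition and comparison take a number of gates and qubits linear in the register width \cite{vedral,cuccaro}. Hence one round costs $O(g+w+\log M)$ gates, and since $w\le q$, the entire loop uses $O(q+\log M)$ qubits.

Next, for each $j=1,\dots,M$, apply to the last qubit a rotation taking $\ket0$ to $\sqrt{1-j/M}\,\ket0+\sqrt{j/M}\,\ket1$, controlled on $r=j$. Each control is computed and uncomputed with $O(\log M)$ gates. Only the rotation with $j=Mf(\omega)$ acts, and none does if $f(\omega)=0$. Running the loop backwards then clears $v$, $z$ and $r$.
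\end{proof}

\subsection{Bounding the Truncation Error}\label{sec:bias}

We use Hoeffding's inequality \cite[Theorem~2]{hoeffding}: a sum of $n$ independent variables, each confined to an interval of length $L$, exceeds its mean by at least $nt>0$ with probability at most $e^{-2nt^2/L^2}$.

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{ass:bounded}, $\;0\le E[R]-E[R_M]\le e^{-\beta M}/\beta$.
\end{lemma}

\begin{proof}
The $X_n$ are i.i.d.\ in $[-A_{\max},S_{\max}]$ with mean $-\Delta$. By Lemma~\ref{lem:identity} and Hoeffding's inequality with $t=\Delta$,
\[
0\le E[R-R_M]\le\sum_{n>M}P(V_n\ge0)\le\sum_{n>M}e^{-\beta n}\le\int_M^\infty e^{-\beta x}\,dx=\frac{e^{-\beta M}}{\beta}.\qedhere
\]
\end{proof}

\subsection{Estimating the tail: The main result}\label{sec:main}

The remaining ingredient is the standard guarantee for QAE.

\begin{theorem}[{\cite[Theorem~12]{bhmt}, \cite[Section~2.1]{montanaro}}]\label{thm:qae}
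Let $f:\{0,1\}^m\to[0,1]$, and let $U_f$ be a circuit satisfying~\eqref{eq:oracle} with $T_f$ gates on $Q_f$ qubits. For $\varepsilon_Q,\delta_Q\in(0,1)$, QAE returns $\hat\mu$ with
\[
P\bigl(|\hat\mu-E[f(\omega)]|\le\varepsilon_Q\bigr)\ge1-\delta_Q,
\]
where $\omega$ is uniform. It uses $O(\varepsilon_Q^{-1}\log(1/\delta_Q))\,T_f$ gates and $O(Q_f+\log(1/\varepsilon_Q))$ qubits.
\end{theorem}

The counts are those of the usual circuit, which takes the median of $O(\log(1/\delta_Q))$ runs on the same qubits. A run consists of $O(1/\varepsilon_Q)$ controlled Grover iterations and Fourier transforms on $O(\log(1/\varepsilon_Q))$ qubits. An iteration costs $O(T_f)$ gates once idle qubits are removed.

We can now prove \cite[Theorem~3]{srikant}, with the cost of the sampler displayed. The accounting in \cite[Section~2.1.1 and Remark~1]{srikant} holds the word lengths and the cost of the generator fixed, and allows a call counter of $O(\log M)$ bits and a seed of $O(M)$ bits. It is thus a special case of condition~\eqref{eq:sampler} below.

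\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer, let $\alpha_Q\in(0,1)$, and set
\[
\etot:=10^{-k-2},\qquad
M:=\left\lceil\frac1\beta\log\frac{4}{\beta\etot}\right\rceil,\qquad
\varepsilon_Q:=\frac{\etot}{2M},\qquad \delta_Q:=\alpha_Q.
\]
Under Assumptions~\ref{ass:bounded} and~\ref{ass:seed}, let $\hat\mu$ be the output of QAE applied to $f$ with these parameters. Then $\widehat{E[R]}:=M\hat\mu$ satisfies
\[
P\Bigl(\bigl|\widehat{E[R]}-E[R]\bigr|\le\etot\Bigr)\ge1-\alpha_Q,
\]
and the estimator can be implemented with the following resources.
\begin{enumerate}
\item \textit{Qubits.} The total number is $Q=O\bigl(q+\log(M/\etot)\bigr)$.
\item \textit{Gates.} One coherent evaluation of $f$, including uncomputation, and the whole estimation cost respectively
\[
T_f=O\bigl(M(g+w+\log M)\bigr),\qquad
T_{\mathrm{QAE}}=O\!\left(\frac{M}{\etot}\log\frac1{\alpha_Q}\right)T_f.
\]
\end{enumerate}
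In particular, if the sampler satisfies
\begin{equation}\label{eq:sampler}
q=O\bigl(M+\log(1/\etot)\bigr),\qquad g+w=O\bigl(\log(M/\etot)\bigr),
\end{equation}
then
\begin{gather*}
Q=O(M)+O\!\left(\log\frac1{\etot}\right),\qquad
T_f=O\!\left(M\Bigl(\log M+\log\frac1{\etot}\Bigr)\right),\\
T_{\mathrm{QAE}}=O\!\left(\frac{M^2}{\etot}\Bigl(\log M+\log\frac1{\etot}\Bigr)\log\frac1{\alpha_Q}\right).
\end{gather*}
An additional polylogarithmic factor in $g+w$ carries over to $T_f$ and $T_{\mathrm{QAE}}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:qae} to the circuit of Lemma~\ref{lem:circuit}. Since $1/\varepsilon_Q=2M/\etot$, this gives all the resource bounds. Moreover $ME[f(\omega)]=E[R_M]$, so by Lemma~\ref{lem:bias} and the choice of $M$, with probability at least $1-\alpha_Q$,
\[
\bigl|M\hat\mu-E[R]\bigr|\le M\varepsilon_Q+\frac{e^{-\beta M}}{\beta}\le\frac{\etot}{2}+\frac{\etot}{4}<\etot.\qedhere
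\]
\end{proof}

\begin{remark}
The proof in~\cite{srikant} treats $\beta\le1$ and $\beta\ge1$ separately. The second case ends with the inequality $2(\beta\etot/4)\le\etot/2$, which fails for $\beta>1$, and Assumption~\ref{ass:bounded} permits such values. Lemma~\ref{lem:bias} covers all $\beta$ at once, so the horizon proposed there is valid as stated.
\end{remark}

\begin{remark}
Assumption~\ref{ass:seed} and condition~\eqref{eq:sampler} hold exactly when each inter-arrival and service time is a fixed-point function of a fixed number of fair bits. One gives each call its own block of the seed, so that $q=O(M)$ and $g+w=O(1)$. For other laws, or for a short seed, the distributional part of the assumption is an idealization, as it is in~\cite{srikant}. The proof leaves $\etot/4$ of the error budget unused, so that part can be weakened to $|ME[f(\omega)]-E[R_M]|\le\etot/4$.
\end{remark}

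\section{Conclusions}\label{sec:conc}

For the $GI/GI/1$ queue with bounded inputs, the main theorem of~\cite{srikant} follows from identity~\eqref{eq:identity}. Its first $M$ terms give a reversible circuit, and its remaining terms give the bias. The argument relies on the fact that, within a cycle, the state changes only by adding an increment that does not depend on the state. The MaxWeight and Join-the-Shortest-Queue models also studied in~\cite{srikant} do not have this property, and we make no claims about them.

\begin{thebibliography}{99}

\bibitem{asmussen}
S.~Asmussen.
\newblock {\em Applied Probability and Queues}.
\newblock Springer, second edition, 2003.

\bibitem{bennett}
C.~H. Bennett.
\newblock Logical reversibility of computation.
\newblock {\em IBM Journal of Research and Development}, 17(6):525--532, 1973.

\bibitem{bhmt}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
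\newblock Quantum amplitude amplification and estimation.
\newblock {\em Contemporary Mathematics}, 305:53--74, 2002.

\bibitem{cuccaro}
S.~A. Cuccaro, T.~G. Draper, S.~A. Kutin, and D.~P. Moulton.
\newblock A new quantum ripple-carry addition circuit.
\newblock arXiv:quant-ph/0410184, 2004.

\bibitem{hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{lindley}
D.~V. Lindley.
\newblock The theory of queues with a single server.
\newblock {\em Proceedings of the Cambridge Philosophical Society}, 48(2):277--289, 1952.

\bibitem{low}
G.~H. Low and N.~Wiebe.
\newblock Hamiltonian simulation in the interaction picture.
\newblock arXiv:1805.00675, 2018.

\bibitem{montanaro}
A.~Montanaro.
\newblock Quantum speedup of Monte Carlo methods.
\newblock {\em Proceedings of the Royal Society A}, 471:20150301, 2015. arXiv:1504.06987.

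\bibitem{proos}
J.~Proos and C.~Zalka.
\newblock Shor's discrete logarithm quantum algorithm for elliptic curves.
\newblock {\em Quantum Information and Computation}, 3(4):317--344, 2003. arXiv:quant-ph/0301141.

\bibitem{srikant}
R.~Srikant.
\newblock Quantum estimation of delay tail probabilities in scheduling and load balancing.
\newblock arXiv:2602.09059, 2026.

\bibitem{stamatopoulos}
N.~Stamatopoulos, D.~J. Egger, Y.~Sun, C.~Zoufal, R.~Iten, N.~Shen, and S.~Woerner.
\newblock Option pricing using quantum computers.
\newblock {\em Quantum}, 4:291, 2020.

\bibitem{vedral}
V.~Vedral, A.~Barenco, and A.~Ekert.
\newblock Quantum networks for elementary arithmetic operations.
\newblock {\em Physical Review A}, 54(1):147--153, 1996.

\end{thebibliography}

\end{document}
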